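# Renormalization Group Fixed Points of Gaussian Time Series from One Expansion of the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact discretization of a stochastic differential equation (SDE) keeps its form when every second sample is discarded and the time step is rescaled. Ferretti, Chardès, Mora, Walczak and Giardina turned this property into a renormalization group (RG) for Gaussian ARMA models. They found that its fixed points discretize linear SDEs and are either first-order Markov or non-Markovian. We give a short proof of this classification, valid to all orders in the time step and for models of any order. If the spectrum is expanded around the origin of the complex plane, the RG just deletes the odd coefficients, and the fixed points follow from partial fractions. The proof also supplies two necessary amendments: white measurement noise is invariant, and so are interleavings of an odd number of first-order chains. The latter are the only higher-order Markov fixed points.

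## I. Introduction

Stochastic models are usually written in continuous time, whereas data and simulations come in steps of finite length $\tau$. The choice of a discrete description matters. For a second-order SDE, the Euler scheme converges as a simulation method [1], yet it gives inconsistent estimates when fitted to observed positions [2,3].

Ferretti *et al.* [4] explained this by letting an RG act on autoregressive moving-average models, ARMA($p,q$). Their main result is a description of the fixed points. In the ARMA(2,1) space there are four families: independent variables (A), sampled first-order SDEs (B), a rotating process tied to the decimation factor (C), and partially observed two-dimensional SDEs (D). At general order they obtain the rule $q=p$ or $q=p-1$, which excludes Markov chains of order two or more.

Their derivation solves the RG recursions coefficient by coefficient up to $\tau^3$, separately for each family, and appeals to induction for higher orders. Family D is identified by comparison with the Taylor expansion of a sampled SDE. The rule for $q$ comes from counting lags. We know of no other proof of the classification.

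Here we avoid the recursions altogether. We expand the spectrum of the model around $z=0$, rather than on the unit circle. The coefficients of a fixed point then satisfy $S_n(2\tau)=S_{2n}(\tau)$, and the first nonzero one has index $p-q$. The first fact gives all the families at once, in closed form. The second gives the rule for $q$.

Two statements of Ref. [4] have to be amended. Family B has an additional parameter, which describes measurement noise. Moreover, counting lags only bounds $q$ from above, and there is a fixed point with $(p,q)=(3,0)$. We prove the rule as stated whenever the autoregressive part reduces to a finite difference at $\tau=0$, as it does for every sampled linear SDE. We also prove what replaces the rule without this assumption.

Several ingredients come from earlier work. The effect of aggregation and subsampling on ARMA models is classical [5,6]. Operators that keep every second Taylor coefficient of a rational function were studied in Refs. [7,8]. Our treatment of the poles adapts the permutation argument of Gil and Robins [8, Theorem 3.13] to coefficients depending on $\tau$. The passage from an SDE to its sampled ARMA form is standard [9–11], and we rederive what we need of it. In particular, Ref. [10] shows by an asymptotic computation that sampling a stationary linear SDE gives $q=p-1$ for small $\tau$. None of these results is assumed below.

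Section II introduces the RG map and presents the second-order fixed points. Section III states the general theorem and proves the assertions on memory, and Sec. IV concludes. Appendix A solves the fixed-point equations, and Appendix B identifies the solutions with SDEs. Appendix C, which the theorem does not need, treats the flow of the Euler scheme.

## II. Second-order linear processes

### A. An example

Consider the Langevin equation

$$dx=v\,dt,\qquad dv=-(\eta v+\kappa x)\,dt+\sigma\,dW, \tag{1}$$

where only $x$ is recorded. Its Euler discretization, in the form used in Ref. [4], belongs to the ARMA(2,1) class

$$X_n=\psi X_{n-1}+\theta X_{n-2}+r_n,\qquad \alpha=\mathbb E[r_n^2],\quad \beta=\mathbb E[r_nr_{n+1}], \tag{2}$$

in which the centered Gaussian noise $r_n$ is uncorrelated beyond one step. The Euler parameters are

$$\psi=2-\eta\tau-\kappa\tau^2,\qquad \theta=-1+\eta\tau,\qquad \alpha=\sigma^2\tau^3,\qquad \beta=0. \tag{3}$$

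We ask which functions $\psi,\theta,\alpha,\beta$ of $\tau$ make the descriptions at steps $\tau$ and $2\tau$ agree.

### B. The RG map

It is convenient to define the map at any order. An ARMA($p,q$) model is an equation $\Phi(L)X_n=r_n$, with $LX_n=X_{n-1}$, specified by

$$\Phi(z)=1-\sum_{i=1}^p\phi_iz^i,\qquad C(z)=\sum_{|k|\le q}\mathbb E[r_nr_{n+k}]\,z^k=C(1/z).$$

As in Ref. [4], the coefficients are real formal power series in $\tau$. We impose neither stationarity nor, for the moment, positivity of the noise covariance. The orders $p$ and $q$ are exact degrees, and $C\neq0$ is understood whenever $q$ is used. We write $Q(z)=\Phi(z)\Phi(1/z)$.

To decimate, apply $\Phi(-L)$ to the model equation. The operator $\Phi(L)\Phi(-L)$ involves only even lags. The new noise has covariance generating function $Q(-z)C(z)$, of which the even sites retain the even part. Since the new step is $2\tau$, the renormalized model is given by

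$$\tilde\Phi(z^2,2\tau)=\Phi(z,\tau)\,\Phi(-z,\tau), \tag{4}$$

$$\tilde C(z^2,2\tau)=\tfrac12\big[Q(-z,\tau)C(z,\tau)+Q(z,\tau)C(-z,\tau)\big]. \tag{5}$$

This is the map of Ref. [4]. For the model (2) it reads

$$\begin{aligned}
\tilde\psi(2\tau)&=\psi^2+2\theta, &\qquad \tilde\alpha(2\tau)&=(1+\psi^2+\theta^2)\alpha+2\psi(1-\theta)\beta,\\
\tilde\theta(2\tau)&=-\theta^2, & \tilde\beta(2\tau)&=\psi(1-\theta)\beta-\theta\alpha.
\end{aligned}$$

Now introduce the spectrum $S=C/Q$, regarded as a rational function of $z$. Dividing Eq. (5) by $\tilde Q(z^2,2\tau)=Q(z,\tau)Q(-z,\tau)$ gives

$$\tilde S(z^2,2\tau)=\tfrac12\big[S(z,\tau)+S(-z,\tau)\big]. \tag{6}$$

The lowest powers in $C$ and $Q$ are $z^{-q}$ and $z^{-p}$. The Laurent expansion of $S$ at the origin is therefore

$$S(z,\tau)=\sum_{n\ge p-q}S_n(\tau)\,z^n,\qquad S_{p-q}\neq0. \tag{7}$$

The $S_n$ are not the covariances of $X$, and they exist even for nonstationary models. In terms of them, Eq. (6) says that $\tilde S_n(2\tau)=S_{2n}(\tau)$. Hence a model is a fixed point if and only if $\tilde\Phi=\Phi$ and

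$$\boxed{\,S_n(2\tau)=S_{2n}(\tau)\quad\text{for all }n\in\mathbb Z.\,} \tag{8}$$

### C. Fixed points

Table I lists all fixed points of the form (2). It is derived in Appendix A.

**Table I.** ARMA(2,1) fixed points, to all orders in $\tau$. The constants $u,s,w,\eta,\kappa$ are real, and quotients at $u=0$ are read as limits. In row D, $\lambda_1,\lambda_2$ are the roots of $a(\xi)=\xi^2+\eta\xi+\kappa$, and $g$ is any real odd solution of $a(\partial_t)a(-\partial_t)g=0$.

| | $\psi$ | $\theta$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| A | $0$ | $0$ | $w$ | $0$ |
| B | $e^{u\tau}$ | $0$ | $s\dfrac{e^{2u\tau}-1}{2u}+w(1+e^{2u\tau})$ | $-we^{u\tau}$ |
| C | $-e^{-u\tau}$ | $-e^{-2u\tau}$ | $s\dfrac{1-e^{-4u\tau}}{u}$ | $s\dfrac{e^{-u\tau}-e^{-3u\tau}}{2u}$ |
| D | $e^{\lambda_1\tau}+e^{\lambda_2\tau}$ | $-e^{-\eta\tau}$ | $-\theta g(2\tau)-\psi(1-\theta)g(\tau)$ | $-\theta g(\tau)$ |

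Expanding to third order, with $w=0$ in row B, reproduces the table of Ref. [4]. The four free Taylor coefficients used there for D are

$$\psi_1=-\eta,\qquad \psi_2=\tfrac12\eta^2-\kappa,\qquad \beta_1=g'(0),\qquad \beta_3=\tfrac16g'''(0)+\tfrac12\eta^2g'(0).$$

When the noise covariance is nonnegative, the rows have the following meaning (see Appendix B for B and D). Family A is white noise. Family B samples $dx=ux\,dt+\sqrt s\,dW$, with independent measurement errors of variance $w$. In family C the deterministic motion rotates by a third of a turn at each step, however small $\tau$ is. Family D consists of the exact samplings of $x$ in

$$dx=v\,dt+b_1\,dW,\qquad dv=-(\eta v+\kappa x)\,dt+(b_0-\eta b_1)\,dW, \tag{9}$$

and contains those of every other two-dimensional linear SDE with one observed coordinate.

In rows C and D, $\beta$ vanishes identically only if there is no noise. Thus no noisy AR(2) model is a fixed point, and in particular the Euler scheme is not one. Under iteration, the Euler scheme converges to the exact sampling of Eq. (1), exponentially fast at each order in $\tau$ (Appendix C).

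## III. Extension to ARMA($p,q$) processes

The general statement uses three notions.

A model is *regular* if $\Phi(z,0)=(1-z)^p$. Families A, B and D are regular, while C is not.

A model is *Markovian of order $d$* if $1/S$ is a Laurent polynomial in $z$ of degree $d$. For a stationary Gaussian series this is the usual notion, since it says that $S$ is the spectrum of an AR($d$) equation. It covers the case $q=0$, and also allows for common factors of $C$ and $Q$. Necessarily $d=p-q$.

A fixed point is *realizable* if $C\ge0$ on $|z|=1$ for all small $\tau>0$, so that $C$ describes an actual Gaussian noise. This makes sense because the series in $\tau$ converge at every fixed point (Appendix A).

**Theorem.**

1. *At a fixed point, $p-q$ is zero or a positive odd number. At a regular fixed point, $q=p$ or $q=p-1$.*

2. *A regular fixed point is white noise, first-order Markovian, or not Markovian of any order. If any fixed point is Markovian of order $d\ge1$, then $d$ is odd and $1/S=T_0+T_d(z^d+z^{-d})$. In the stationary case it therefore consists of $d$ independent, interleaved AR(1) chains.*

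3. *The regular realizable fixed points are precisely the exact discretizations*

$$X_n=\mathbf c^\top\mathbf y(n\tau)+\sqrt w\,\epsilon_n,\qquad d\mathbf y=\mathbf A\mathbf y\,dt+\mathbf B\,d\mathbf W,\qquad \mathbf y\in\mathbb R^p, \tag{10}$$

   *written in ARMA form with $\Phi=\det(1-ze^{\mathbf A\tau})$. Here $\mathbf A,\mathbf B,\mathbf c$ and $w\ge0$ do not depend on $\tau$, and $\epsilon_n$ is standard Gaussian white noise independent of $\mathbf y$. One has $q=p-1$ exactly when $w=0$.*

4. *The fixed points of the form (2) are precisely those of Table I.*

We prove parts 1 and 2 here. Parts 4 and 3 are proved in Appendices A and B, respectively.

**Length of the memory.** By Eq. (8), $S_n$ and $S_{2n}$ are both zero or both nonzero. The lowest index of a nonzero coefficient cannot be negative, since doubling it would give a lower one. It cannot be positive and even, since halving it would give a lower one. By Eq. (7) this index is $p-q$, which proves the first assertion of part 1.

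At a regular fixed point, Appendix A shows that

$$S(z,\tau)=w+\sum_{n\ge1}g(n\tau)\,z^n, \tag{11}$$

where the constant $w$ and the function $g$ do not depend on $\tau$. If $S_0=w$ and $S_1=g(\tau)$ both vanished identically, so would $S$. Hence $q=p$ when $w\ne0$, and $q=p-1$ when $w=0$. This completes part 1. Since $d=p-q$, it also proves the first assertion of part 2.

**Markovian fixed points.** Suppose that $T=1/S=\sum_{|k|\le d}T_kz^k$, with $T_{-k}=T_k$, $T_d\neq0$ and $d\ge1$. Equation (6) becomes

$$T(z^2,2\tau)\cdot\tfrac12\big[T(z,\tau)+T(-z,\tau)\big]=T(z,\tau)\,T(-z,\tau). \tag{12}$$

The first factor and the right-hand side both have degree $2d$. The even part of $T$ is therefore the constant $T_0\neq0$, and $d$ is odd.

Suppose that $T_m\ne0$ for some $0<m<d$, and take the largest such $m$, which is odd. The coefficient of $z^{d+m}$ in Eq. (12) gives

$$T_{(d+m)/2}(2\tau)\,T_0(\tau)=-2\,T_d(\tau)\,T_m(\tau)\neq0.$$

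As $m<(d+m)/2<d$, this contradicts the choice of $m$. Thus $T=T_0+T_d(z^d+z^{-d})$, so that $S$ is an AR(1) spectrum in the variable $z^d$. In the stationary case, covariances vanish at lags not divisible by $d$, and the $d$ subsequences $(X_{j+dn})_n$ are independent AR(1) chains. This proves part 2.

**The exceptions.** Interleaved fixed points exist for every odd $d$. Take

$$X_n=\varrho X_{n-d}+\sqrt{1-\varrho^2}\,\epsilon_n,\qquad \varrho=e^{du\tau},\quad u<0. \tag{13}$$

The right-hand sides of Eqs. (4) and (5) are $1-\varrho^2z^{2d}$ and $(1+\varrho^2)(1-\varrho^2)=1-\varrho^4$. This is the same model at step $2\tau$. Hence the rule $q\in\{p-1,p\}$ cannot hold without a restriction.

What Eq. (5) gives for every model is the inequality $\tilde q\le\lfloor(p+q)/2\rfloor$. It shows that memory beyond $p$ disappears after finitely many RG steps. Reference [4] uses it as an equality, which fails for Eq. (13) when $d\ge3$.

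Like family C, all nonregular fixed points owe their invariance to the decimation factor. Their roots carry phases $\zeta$ that are roots of unity, not all equal to one; see Eq. (A1). Decimation by a factor $N$ replaces $\zeta$ by $\zeta^N$, so it changes the model when $N$ is a common multiple of the orders of these phases.

## IV. Conclusion

Expanding the spectrum at the origin reduces the RG of Ref. [4] to squaring the roots of $\Phi$ and deleting the odd coefficients of a series. Invariance then forces the roots to be exponentials in $\tau$ and their amplitudes to be constants. This yields the second-order families in closed form and the correspondence with linear SDEs at every order.

The conclusion drawn in Ref. [4] for delay embeddings stands. If a sampled linear SDE is not first-order Markov, no finite number of delays makes it Markov at all small steps. The only invariant Markov models of higher order are first-order chains placed on separate sublattices.

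## Appendix A: Solution of the fixed-point equations

We use the Newton–Puiseux theorem [12]: the formal series $\sum_{k\ge k_0}c_k\tau^{k/N}$, with $c_k\in\mathbb C$, $k_0\in\mathbb Z$ and $N\ge1$, form an algebraically closed field $\mathbb K$. For $M>1$, the substitution $\tau\to M\tau$ is an automorphism of $\mathbb K$. Comparing coefficients shows that $f(M\tau)=M^kf(\tau)$ holds only for constant multiples of $\tau^k$.

### Autoregressive part

Factor $\Phi=\prod_{j=1}^p(1-\rho_jz)$, with $\rho_j\in\mathbb K$ nonzero. At a fixed point, Eq. (4) says that $\rho_{\pi(j)}(2\tau)=\rho_j(\tau)^2$ for some permutation $\pi$. If $\pi$ has order $\ell$ and $M=2^\ell$, each root therefore satisfies

$$\rho(M\tau)=\rho(\tau)^M.$$

Write $\rho=\zeta\tau^re^{f(\tau)}$, where $\zeta\neq0$ is a constant and $f$ contains only positive powers. The equation gives $r=0$, $\zeta^M=\zeta$ and $f(M\tau)=Mf(\tau)$. Hence

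$$\rho_j=\zeta_je^{\lambda_j\tau},\qquad \zeta_{\pi(j)}=\zeta_j^2,\qquad \lambda_{\pi(j)}=\lambda_j, \tag{A1}$$

with $\lambda_j\in\mathbb C$ and $\zeta_j^{M-1}=1$.

### Noise part

The doubling argument of Sec. III gave $q\le p$. By Eq. (8), $S_0$ is a constant $w$. In $S=z^pC/(z^pQ)$, the numerator is a polynomial of degree at most $2p$, and the denominator is proportional to $\prod_j(1-\rho_jz)(1-z/\rho_j)$. Partial fractions over $\mathbb K$ therefore give a unique expansion

$$S_n(\tau)=\sum_{\zeta,\lambda,m}c_{\zeta,\lambda,m}(\tau)\,\zeta^n(n\tau)^me^{\lambda n\tau},\qquad n\ge1.$$

Here $\zeta e^{\lambda\tau}$ runs over the distinct members of the list $\rho_1^{\pm1},\dots,\rho_p^{\pm1}$, and $m\ge0$ is less than its multiplicity in that list.

By Eq. (A1), the map $\zeta\to\zeta^2$ permutes the labels $(\zeta,\lambda,m)$. Equation (8) thus amounts to

$$c_{\zeta^2,\lambda,m}(2\tau)=c_{\zeta,\lambda,m}(\tau).$$

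Iterating $\ell$ times gives $c(M\tau)=c(\tau)$, so every amplitude is constant. Collecting the terms with the same $\zeta$, we obtain

$$S_0=w,\qquad S_n(\tau)=\sum_\zeta\zeta^ng_\zeta(n\tau)\quad(n\ge1),\qquad g_{\zeta^2}=g_\zeta, \tag{A2}$$

where $g_\zeta(t)=\sum_{\lambda,m}c_{\zeta,\lambda,m}t^me^{\lambda t}$. In particular, the coefficients of $\Phi$ and of $C=QS$ are polynomials in $\tau$ and $e^{\pm\lambda_j\tau}$, so their series converge.

In the regular case all $\zeta_j$ equal one, and Eq. (A2) is Eq. (11), with

$$a(\partial_t)a(-\partial_t)\,g=0,\qquad a(\xi)=\prod_j(\xi-\lambda_j). \tag{A3}$$

The polynomial $a$ is real because $\Phi$ is.

### The second-order table

We first express the symmetry $S(z)=S(1/z)$. Let $G(n)$ be the sum in Eq. (A2), now for all $n\in\mathbb Z$. The rational function $\rho z/(1-\rho z)$ has the expansions $\sum_{n\ge1}\rho^nz^n$ at zero and $-\sum_{n\le0}\rho^nz^n$ at infinity. Applying powers of $z\partial_z$ and summing, we see that $S$ expands at infinity as $w-\sum_{n\le0}G(n)z^n$. The symmetry therefore holds if and only if $G$ is odd.

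Now let $p\le2$ and $q\le1$. If $p=0$, then $C=w$, which is row A.

If $p=1$, Eq. (A1) gives $\psi=e^{u\tau}$. The function $g$ is a real odd solution of $g''=u^2g$, say $g=-s\sinh(ut)/u$. By Eq. (7), $C-wQ=Q\,(S-w)$ is independent of $z$, and its value is $-\psi g(\tau)$. This is row B.

If $p=2$, then $w=0$ because $q<p$. The coefficients of $z$ and $z^2$ in $z^2C=(z^2Q)S$ give

$$\beta=-\theta S_1,\qquad \alpha=-\theta S_2-\psi(1-\theta)S_1. \tag{A4}$$

Equation (A1) leaves two possibilities.

- Both phases equal one. Then $S_n=g(n\tau)$, with $g$ a real odd solution of Eq. (A3). Equation (A4) gives row D.
- The phases are $e^{\pm2\pi i/3}$, and $\lambda_1=\lambda_2=-u$ is real. Then $S_n=2\cos(2\pi n/3)\,g(n\tau)$, with $g$ a real odd solution of $g''=u^2g$. Taking $g=-s\sinh(ut)/u$ in Eq. (A4) gives row C.

Conversely, in each case $\Phi$ is fixed by Eq. (4). Any $w$ and $g$ of the stated kind define a real symmetric $S$ that satisfies Eq. (8) and whose denominator divides $z^pQ$. Thus $(\Phi,QS)$ is a fixed point, and $q\le1$ by Eq. (7). This proves part 4.

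## Appendix B: Regular fixed points and linear SDEs

We attach to each regular fixed point a triple $(a,P,w)$ that determines it, and then produce every triple from SDEs.

### The continuum spectrum

Let $\hat g$ be the Laplace transform of the function $g$ in Eq. (11), continued as a rational function. For real $\omega$ with $a(i\omega)\ne0$,

$$\lim_{\tau\to0}\tau\,S(e^{-i\omega\tau},\tau)=\hat g(i\omega). \tag{B1}$$

Indeed, a term $e^{\lambda t}$ of $g$ contributes $\tau/(e^{(i\omega-\lambda)\tau}-1)$. This tends to $1/(i\omega-\lambda)$, locally uniformly in $\lambda\ne i\omega$. Differentiation in $\lambda$ covers the terms $t^me^{\lambda t}$.

By Eq. (A3), $\hat g(\xi)$ is a polynomial of degree less than $2p$ divided by $a(\xi)a(-\xi)$. The left-hand side of Eq. (B1) is real and even in $\omega$. Consequently

$$\hat g(i\omega)=F(\omega):=\frac{P(\omega^2)}{|a(i\omega)|^2},\qquad P\text{ real},\quad \deg P<p. \tag{B2}$$

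The triple $(a,P,w)$ determines $\Phi$ and $S$, and hence the fixed point.

### Sampling an SDE

Consider Eq. (10), first with $w=0$, and let $a$ be the characteristic polynomial of $\mathbf A$. Set $H(t)=\mathbf c^\top e^{\mathbf At}\mathbf B$ for $t\ge0$ and $H(t)=0$ for $t<0$. Its Laplace transform is $\mathbf b(\xi)/a(\xi)$, where $\mathbf b$ is a row of real polynomials of degree less than $p$.

Every monic real $a$ of degree $p$ and every scalar real $b$ of lower degree occur in this way. It suffices to solve $a(\partial_t)y=\dot W$, take $\mathbf y=(y,\dot y,\dots,y^{(p-1)})$, and observe $b(\partial_t)y$. For $p=2$, Eq. (9) is another realization, with $b=b_0+b_1\xi$.

By the Cayley–Hamilton theorem, $\Phi(L)$ annihilates the sequence $e^{\mathbf An\tau}$. It therefore removes the initial condition and leaves

$$r_n=\int h(n\tau-t)\,d\mathbf W(t),\qquad h(t)=H(t)-\sum_i\phi_iH(t-i\tau),$$

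where $h$ vanishes outside $[0,p\tau]$ for the same reason. Thus $q<p$, and $S_0=0$. The covariances of $r$ are entire functions of $\tau$, as one sees by rescaling $t$ by $\tau$ and integrating over each unit interval. Measurement noise adds $wQ$ to $C$, which makes $S_0=w$.

The Laplace transform of $h$ is entire and equals $\Phi(e^{-\xi\tau})\,\mathbf b(\xi)/a(\xi)$. Parseval's identity expresses the covariances of $r$ as Fourier integrals of its squared modulus on $\xi=i\omega$. Folding these integrals onto one period $2\pi/\tau$ and dividing by $Q$ gives the aliasing formula

$$S(e^{-i\omega\tau},\tau)=w+\frac1\tau\sum_{k\in\mathbb Z}F\Big(\omega+\frac{2\pi k}{\tau}\Big), \tag{B3}$$

valid away from the zeros of $Q$. Here $F$ has the form (B2), with $P(\omega^2)=|\mathbf b(i\omega)|^2$. No stability of $\mathbf A$ is needed.

Writing Eq. (B3) at step $2\tau$ and separating even from odd $k$ gives Eq. (6) with $\tilde S=S$. Also $\tilde\Phi=\Phi$. Hence Eq. (10) is a fixed point, and it is regular and realizable. Since $F=O(\omega^{-2})$ at infinity, Eq. (B3) yields

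$$\tau S(e^{-i\omega\tau},\tau)\to F(\omega),\qquad S(-1,\tau)\to w\qquad(\tau\to0^+). \tag{B4}$$

The triple of this fixed point is therefore $(a,P,w)$.

### The converse

For given $a$, both the fixed-point equation and Eq. (B3) are linear in the noise. Linear combinations of measurement noise and of the cases $b=1,\xi,\dots,\xi^{p-1}$ produce every real pair $(P,w)$ with $\deg P<p$. Since the triple determines the fixed point, all regular fixed points satisfy Eqs. (B3) and (B4).

If the fixed point is realizable, Eq. (B4) gives $w\ge0$ and $P(\omega^2)\ge0$ for all real $\omega$. Then $P(\omega^2)=|b(i\omega)|^2$ for a real polynomial $b$ of degree less than $p$. To see this for $P\neq0$, note that the roots of $P(-\xi^2)$ are symmetric about both axes, and that those on the imaginary axis have even multiplicity. Give $b$ the roots in the left half-plane and the imaginary roots with half their multiplicity, and adjust the constant factor.

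The SDE with these $a$ and $b$, observed with noise variance $w$, has the same triple as the fixed point, so the two coincide. The criterion for $q=p-1$ was obtained after Eq. (11). This proves part 3 and completes the proof of the theorem. ∎

## Appendix C: Flow of the Euler scheme

After $l$ RG steps, with $M=2^l$, the coefficient $S_n(\tau)$ is replaced by $S_{Mn}(\tau/M)$. By Eq. (4), the power sums $\rho_1^n+\rho_2^n$ transform in the same way. We treat both sequences together.

Put $\varepsilon=\tau/(1-z)$, and suppose that

$$\sum_{n\ge0}f_n(\tau)z^n=\frac{N(z,\varepsilon)}{1-z},\qquad N=\sum_{k\ge0}N_k(z)\,\varepsilon^k,$$

with $N_k$ a polynomial of degree at most $k$. The coefficient of $\tau^k$ in $f_n$ is that of $z^n$ in $N_k(z)/(1-z)^{k+1}$. This is a polynomial in $n$, equal to $N_k(1)n^k/k!$ plus lower powers. Hence

$$f_{Mn}(\tau/M)\to f(n\tau),\qquad f(t)=\sum_kN_k(1)\frac{t^k}{k!},$$

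with an error $O(1/M)$ in each Taylor coefficient. The termwise Laplace transform of $f$ is $N(1,1/\xi)/\xi$.

For the Euler parameters (3), both $S$ and the generating function $(2-\psi z)/\Phi$ of the power sums have this form. The respective functions $N$ are

$$\frac{\sigma^2z^2\varepsilon^3}{(1+\eta z\varepsilon+\kappa z\varepsilon^2)(1-\eta\varepsilon+\kappa z\varepsilon^2)},\qquad \frac{2+\eta z\varepsilon+\kappa z(1-z)\varepsilon^2}{1+\eta z\varepsilon+\kappa z\varepsilon^2}.$$

With $a=\xi^2+\eta\xi+\kappa$, the limits have Laplace transforms $\sigma^2/[a(\xi)a(-\xi)]$ and $a'(\xi)/a(\xi)$. Thus $S_n\to g(n\tau)$, where $g$ corresponds to $P=\sigma^2$, and $\psi\to e^{\lambda_1\tau}+e^{\lambda_2\tau}$. Moreover, $\theta$ becomes $-(1-\eta\tau/M)^M$, which tends to $-e^{-\eta\tau}$.

Equation (A4) holds along the whole flow. Every Taylor coefficient of $\psi,\theta,\alpha,\beta$ therefore converges, with error $O(2^{-l})$, to that of the exact sampling of Eq. (1).

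At lowest order, the Euler scheme has $S_n=\sigma^2\tau^3(n^3-n)/6+O(\tau^4)$. Equation (A4) then gives the coefficients of $\tau^3$ after $l$ steps,

$$\alpha_3^{\,l}=\frac{\sigma^2}{3}\big(2+4^{-l}\big),\qquad \beta_3^{\,l}=\frac{\sigma^2}{6}\big(1-4^{-l}\big),$$

in agreement with Ref. [4].
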